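# Many Classes for the Price of One: The Amortized Information Complexity of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much information does it take to learn $d$ copies of a hypothesis class, compared with one copy? We study this question for the information complexity $\mathsf{IC}(\mathcal H)$ of Nachum, Shafer and Yehudayoff, the mutual information that a proper and consistent learner must have with its sample. They proposed that $\mathsf{IC}$ roughly adds under products of classes, and proved a lower bound of this form under an assumption that holds for thresholds.

We show that the general statement is false. For every $d$ and $\varepsilon>0$ there are binary classes of arbitrarily large information complexity with $\mathsf{IC}(\mathcal H^d)\le(1+\varepsilon)\mathsf{IC}(\mathcal H)$. We then find the correct law. The cost per copy tends to the information complexity with a Poisson sample size. This quantity is exactly additive, and it yields a formula, up to absolute constants, for the complexity of every product. The largest possible saving from learning copies together is a factor of $\widetilde\Theta(\log^{1/3}|\mathcal H|)$. For improper learners it is a constant.

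## 1 Introduction

A learner that fits its training data has to remember something about that data. Bassily et al. (2018) and Xu and Raginsky (2017) measure this by the mutual information $\mathrm I(S;A(S))$ between the sample and the output, and show that learners with little information generalize. Nachum, Shafer and Yehudayoff (2018), henceforth NSY, turn this measure into a parameter of a class:

$$\mathsf{IC}(\mathcal H)=\sup_{m\ge1}\ \inf_A\ \sup_p\ \mathrm I_{S\sim p^m}(S;A(S)).$$

Here $A$ ranges over randomized, proper and consistent learners, and $p$ over realizable distributions.

Their main subject is the product $\mathcal H_1\times\mathcal H_2$, which places two classes side by side on disjoint domains. They summarize their direct sum result as

$$\mathsf{IC}(\mathcal H_1\times\mathcal H_2)\approx \mathsf{IC}(\mathcal H_1)+\mathsf{IC}(\mathcal H_2).$$

Each factor of a product receives a random number of examples. The formal theorem of NSY therefore assumes that the factors remain hard when the sample size is random, and they verify this for thresholds.

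The assumption looks like a technicality, since the fluctuations in the sample size are of lower order. We ask whether it is one. Can these fluctuations make a class cheaper to learn, and what does each additional copy of a class really cost?

The fluctuations can make the additional copies almost free.

**Theorem 1 (Many classes for the price of one).** *For every integer $k\ge16$ there is a binary class $\mathcal C_k$ such that both $\mathsf{IC}(\mathcal C_k)$ and $\log|\mathcal C_k|$ are $\Theta(k^{3/2}\log k)$, and for all $d\ge1$,*

$$\mathsf{IC}(\mathcal C_k^d)=\Theta\Big(1+\frac d{\sqrt k}\Big)\cdot\mathsf{IC}(\mathcal C_k).$$

*Moreover, for every $d$ and $\varepsilon>0$ there is a finite binary class $\mathcal G$ with $\mathsf{IC}(\mathcal G)\ge1/\varepsilon$ and $\mathsf{IC}(\mathcal G^d)\le(1+\varepsilon)\mathsf{IC}(\mathcal G)$.*

Thus the trivial bound $\mathsf{IC}(\mathcal H^d)\ge\mathsf{IC}(\mathcal H)$ cannot be improved by any factor depending only on $d$. This refutes the unconditional direct sum statement. It does not contradict the conditional theorem of NSY or their application to thresholds.

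To state the correct law, let $\mathsf{PIC}(\mathcal H)$ be the information complexity when the sample size is Poisson with a mean unknown to the learner. All classes in this paper are finite and binary. A class is *nontrivial* if it has at least two members.

**Theorem 2 (The complexity of a product).** *Let $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_d$, where $d\ge2$ and the factors are nontrivial. Then*

$$\sum_i\mathsf{PIC}(\mathcal H_i)-\min_i\mathsf{PIC}(\mathcal H_i)\ \le\ \mathsf{IC}(\mathcal H)\ \le\ \sum_i\mathsf{PIC}(\mathcal H_i)+\max_i\log|\mathcal H_i|,\tag{1}$$

$$\mathsf{IC}(\mathcal H)=\Theta\Big(\max_i\mathsf{IC}(\mathcal H_i)+\sum_i\mathsf{PIC}(\mathcal H_i)\Big).\tag{2}$$

*In particular, $\lim_{d\to\infty}\mathsf{IC}(\mathcal G^d)/d=\mathsf{PIC}(\mathcal G)$ for every class $\mathcal G$.*

So the full price is paid once, and every other factor costs its Poisson price. Our last theorem compares the two prices, and gives a direct sum theorem with no hardness assumption.

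**Theorem 3 (The cube-root bound).** *Let $\mathcal H$ be nontrivial, $\Lambda=\log|\mathcal H|$ and $d\ge2$. Then*

$$\Omega\left(\frac{d\cdot\mathsf{IC}(\mathcal H)}{(\Lambda\log(2\Lambda))^{1/3}}\right)\le\mathsf{IC}(\mathcal H^d)\le O\big(d\,(\mathsf{IC}(\mathcal H)+1)\big).$$

*If $\mathcal H$ is closed under the pointwise majority of three hypotheses, then $\mathsf{IC}(\mathcal H^d)=\Theta(d\,(\mathsf{IC}(\mathcal H)+1))$. The same equality holds for every nontrivial $\mathcal H$ if properness is dropped from the definition of $\mathsf{IC}$.*

For $d\ge\sqrt k$, the class $\mathcal C_k$ saves a factor of $\Theta(\sqrt k)=\Theta((\Lambda/\log\Lambda)^{1/3})$. The exponent $1/3$ is therefore optimal.

### Related work

**Information complexity of learning.** The closest work is NSY. We use their definitions, their observation that a learner may ignore the order of its sample, and their minimax argument over distributions on distributions. Later work studies average-case complexity (Nachum and Yehudayoff, 2019), the Littlestone dimension (Pradeep et al., 2022), and conditional variants of mutual information (Steinke and Zakynthinou, 2020; Hanneke and Wang, 2026). We know of no earlier separation between $\mathsf{IC}$ and its amortized value, and no formula for the latter.

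**Direct sums.** In communication complexity, savings from amortization go back to Feder et al. (1995), and Braverman and Rao (2011) identify the amortized cost with an additive information quantity. Suruga (2024) proves analogues for oracle problems, including the sample complexity of learning. Hanneke et al. (2024) and More et al. (2026) consider learning curves under a different product, in which each example has a coordinate in every factor. For the product used here, Dharangutte and Sanyal (2026) show that private sample complexity adds up to logarithmic factors, and Yu et al. (2026) give a finer composition law. Theorem 1 shows that mutual information admits polynomial savings.

**Techniques.** Poissonization is standard, as is the fact behind Shamir's (1979) secret sharing that $k$ values of a random polynomial of degree at most $k$ hide its top coefficient. The first inequality of Claim 14 is a special case of a bound of Dümbgen and Wellner (2020). Claim 15 adapts the usual Cauchy–Schwarz bound on the influence of a monotone event. Majorities over overlapping subsamples appear in the optimal learner of Hanneke (2016).

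### Proof Outline

In Section 3 we build a class that is expensive only when the positive examples meet exactly $k$ blocks of the domain. With fewer blocks there is a cheap hypothesis. With more blocks the learner can tell which examples are safe to reveal. A sample of size $k$ can meet exactly $k$ blocks with constant probability. A Poisson sample spread in the same way does so with probability about $1/\sqrt k$.

In Section 4 we prove Theorem 2 and deduce Theorem 1. The point is that a binomial sample size is dominated by a Poisson one unless the factor receives most of the sample. This can happen to only one factor at a time.

In Section 5 we convert Poisson learners into learners for a fixed size, by withholding a random number of examples. The cube root balances the benefit of withholding examples against the risk of misclassifying them.

Most lemmas are proved in the appendices.

## 2 Preliminaries

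### Standard notation

Logarithms are in base two, and asymptotic notation hides absolute constants. We write $\pi_t(j)=e^{-t}t^j/j!$ for the mass function of $\mathrm{Poi}(t)$. If $\mu$ is a distribution on sample sizes, then $p^\mu$ is the law of a sample obtained by drawing $M\sim\mu$ and then $M$ independent examples from $p$.

### Information theory

We use three standard facts (see Cover and Thomas, 2006). For a randomized map $A$, identify $A(s)$ with its law. Then

$$\mathrm I(S;A(S))=\min_Q\ \mathbb E_S\,\mathrm{KL}(A(S)\,\|\,Q),\tag{3}$$

and the minimum is attained by the law of the output. Also,

$$\mathrm I(S;h_1,\dots,h_d)\le\sum_i\mathrm I(S;h_i)\quad\text{if the $h_i$ are independent given $S$},\tag{4}$$

$$\mathrm I(S_1,\dots,S_d;h)\ge\sum_i\mathrm I(S_i;h)\quad\text{if the $S_i$ are independent}.\tag{5}$$

Write $\mathrm I_\nu(A)$ for $\mathrm I(S;A(S))$ when $S\sim\nu$.

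**Lemma 4.** *If $\nu\le K\nu'$ pointwise, then $\mathrm I_\nu(A)\le K\,\mathrm I_{\nu'}(A)$.*

*Proof.* Apply (3) with the output law under $\nu'$ as $Q$, and use the nonnegativity of the divergence. ∎

### Learning theory

A class is a nonempty set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, where $\mathcal X$ is finite and nonempty. A sample or a distribution is *realizable* if some member of $\mathcal H$ agrees with all its examples. The error $\mathrm{err}(h)$ is the probability that $h$ misclassifies a fresh example.

A *learner* is a randomized map that takes a realizable sample of any size, including zero, to a member of $\mathcal H$ consistent with it. Learners ignore the order of the sample, which by NSY does not change $\mathsf{IC}$. When one of our learners refers to positions in the sample, it shuffles the sample first.

A member of $\mathcal H_1\times\dots\times\mathcal H_d$ is a tuple $h=(h_1,\dots,h_d)$, viewed as a function on the disjoint union of the domains. Let $S_i$ be the part of a sample $S$ in domain $i$. For a distribution $p$, let $w_i$ be the mass of that domain and $p_i$ the conditional distribution on it.

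- If $S\sim p^m$, then $S_i\sim p_i^{\mathrm{Bin}(m,w_i)}$.
- If $S\sim p^{\mathrm{Poi}(t)}$, then the $S_i$ are independent and $S_i\sim p_i^{\mathrm{Poi}(tw_i)}$.

### Information complexity

With $A$ ranging over learners and $p$ over realizable distributions, define

$$\mathsf{IC}_m(\mathcal H)=\min_A\sup_p\mathrm I_{p^m}(A),\qquad \mathsf{PIC}(\mathcal H)=\min_A\sup_{p,\ t\ge0}\mathrm I_{p^{\mathrm{Poi}(t)}}(A),$$

and $\mathsf{IC}(\mathcal H)=\sup_{m\ge1}\mathsf{IC}_m(\mathcal H)$.

The learners form a countable product of simplices, which is compact and convex. The function

$$\mathrm I_\nu(A)=\mathrm H\big(\mathbb E_{s\sim\nu}A(s)\big)-\mathbb E_{s\sim\nu}\mathrm H(A(s))\tag{6}$$

is convex in $A$, and it is continuous by dominated convergence. Hence the minima exist. We call a minimizer for $\mathsf{PIC}$ an *optimal Poisson learner*.

Stirling's bound gives $\pi_m(m)\ge1/(e\sqrt m)$. Lemma 4 therefore implies

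$$\mathsf{IC}_m(\mathcal H)\le e\sqrt m\cdot\mathsf{PIC}(\mathcal H).\tag{7}$$

## 3 A Class That Is Sensitive to the Sample Size

We construct a class for which (7) is tight. Its domain is divided into blocks. A hypothesis makes each block *empty* (all labels are $0$), *full* (all labels are $1$), or *pinned* (exactly one label is $1$).

The source of hardness is visible with two blocks. Suppose one is full and the other is pinned, and the learner sees one positive example in each. It cannot tell which is which. If it pins the block that is really full, then it reveals a random example. We arrange for $\Theta(k)$ such decisions to be necessary when exactly $k$ blocks are seen.

Fix $k\ge16$. Let $q$ be a power of two with $k^2\le q<2k^2$, and put

$$L=\lceil\sqrt k\log k\rceil,\qquad N=2^L\ge q.$$

Fix an injection $\iota:\mathbb F_q\to\mathbb F_N$ and a nonzero additive map $\chi:\mathbb F_q\to\mathbb F_2$. The domain is $\mathbb F_q^2\times\mathbb F_N$, with one block for each element of $\mathbb F_q^2$.

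Let $f$ be a polynomial over $\mathbb F_q$ of degree at most $k$, and let $a_f$ be its coefficient of $x^k$. The *curve* of $f$ consists of the blocks $(x,f(x))$. Such a block is *open for $f$* if $\chi(x)=\chi(a_f)$, and *closed for $f$* otherwise. There are $q/2>k$ blocks of each kind.

**Definition 5.** The class $\mathcal C_k$ consists of the following hypotheses.

1. A *small* hypothesis has fewer than $k$ nonempty blocks, each of which is full or pinned.
2. A *large* hypothesis is associated with some $f$. It is empty off the curve of $f$ and full on the open blocks. On the closed blocks it takes one of two forms.
   - *Partial:* at most $k$ of them are pinned, at arbitrary points, and the rest are empty.
   - *Complete:* each closed block $(x,f(x))$ is pinned at $\varphi(\iota(x))$, for one polynomial $\varphi$ over $\mathbb F_N$ of degree at most $k$.

The *shape* of a hypothesis records which blocks are empty, full and pinned. There are at most $(2q^2+1)^k+q^{k+1}(q^k+1)=2^{O(k\log k)}$ shapes. Each belongs to at most $N^{k+1}$ hypotheses, so

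$$\log|\mathcal C_k|=O(kL).\tag{8}$$

**Lemma 6.** $\mathsf{IC}_k(\mathcal C_k)\ge kL/16$.

**Lemma 7.** $\mathsf{PIC}(\mathcal C_k)\le\sqrt k\,L+O(k\log k)$.

The learner in Lemma 7 outputs a consistent hypothesis with as few pinned blocks as possible. Its analysis must cover Poisson samples that meet exactly $k$ blocks almost surely. In such samples most blocks contain several examples. A block can then be pinned only if its positive examples coincide, and this reveals little on average.

## 4 The Direct Sum

Under Poisson sampling the factors of a product are independent. The minimax method of NSY then gives an exact identity.

**Lemma 8 (Additivity).** $\mathsf{PIC}(\mathcal H_1\times\dots\times\mathcal H_d)=\sum_i\mathsf{PIC}(\mathcal H_i)$.

A sample of fixed size can imitate a Poisson sample, provided one factor is available to absorb the unused examples.

**Lemma 9 (Padding).** *For any two classes, $\mathsf{IC}(\mathcal H_0\times\mathcal H_1)\ge\mathsf{PIC}(\mathcal H_1)$.*

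The next bound lets us absorb additive constants.

**Lemma 10.** *$\mathsf{PIC}(\mathcal H)\ge\mathsf{VC}(\mathcal H)\log(5/4)$, with equality when $\mathcal H=\{0,1\}^{\mathcal X}$.*

It remains to handle a factor that receives most of the sample. Running the optimal learner for the observed size may reveal that size, whose entropy is unbounded. We avoid this by rounding the size down to a perfect square.

**Lemma 11 (Rounding).** *Every class $\mathcal H$ has a learner $R$ with the following property. Let $p$ be realizable, and let $\mu$ have finite mean and variance at most its mean. Let $S\sim p^\mu$ and $E=\{|S|>\theta\}$, where $\theta\ge0$. Then*

$$\Pr(E)\cdot\mathrm I(S;R(S)\mid E)\le5\Pr(E)\cdot\mathsf{IC}(\mathcal H)+O(1).$$

*Proof of Theorem 2.* For the lower bound in (1), apply Lemma 9 with the cheapest factor as $\mathcal H_0$, and Lemma 8 to the other factors. This lower bound is at least $\frac12\sum_i\mathsf{PIC}(\mathcal H_i)$. Distributions supported on one factor show that $\mathsf{IC}(\mathcal H)\ge\max_i\mathsf{IC}(\mathcal H_i)$. Together these give the lower bound in (2).

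For the upper bounds, fix $m$ and a realizable $p$. We learn the factors separately with independent coins. By (4), the total information is at most $\sum_iJ_i$, where $J_i=\mathrm I(S_i;h_i)$.

For (1), use an optimal Poisson learner on each factor. Claim 14 states that $(1-w)\mathrm{Bin}(m,w)\le\mathrm{Poi}(mw)$ pointwise. Lemma 4 gives $(1-w_i)J_i\le\mathsf{PIC}(\mathcal H_i)$, and so

$$J_i\le\mathsf{PIC}(\mathcal H_i)+w_i\log|\mathcal H_i|.$$

Sum over $i$, using $\sum_iw_i=1$.

For (2), let $E_i=\{|S_i|>m/2\}$. Use the learner of Lemma 11 on $E_i$, and an optimal Poisson learner otherwise. On sizes at most $m/2$, Claim 14 gives $\mathrm{Bin}(m,w_i)\le2\,\mathrm{Poi}(mw_i)$. Lemma 4 then gives

$$\Pr(E_i^c)\cdot\mathrm I(S_i;h_i\mid E_i^c)\le2\,\mathsf{PIC}(\mathcal H_i).$$

By Markov's inequality, $\Pr(E_i)\le2w_i$. Revealing whether $E_i$ occurred costs at most one bit, so

$$J_i\le2\,\mathsf{PIC}(\mathcal H_i)+10w_i\,\mathsf{IC}(\mathcal H_i)+O(1).$$

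By Lemma 10 the last term is $O(\mathsf{PIC}(\mathcal H_i))$. Summing proves (2). ∎

For example, the class of both labelings of one point has $\mathsf{IC}=0$, while its $d$-th power has $\mathsf{IC}=d\log(5/4)+O(1)$. This explains the $+1$ in Theorem 3.

*Proof of Theorem 1.* Since $\mathsf{IC}(\mathcal C_k)\le\log|\mathcal C_k|$, Lemma 6 and (8) show that both are $\Theta(kL)$. Lemmas 6 and 7 and inequality (7) give $\mathsf{PIC}(\mathcal C_k)=\Theta(\sqrt k\,L)$. The first assertion now follows from (2).

In particular, there is an absolute $C$ with $\mathsf{IC}(\mathcal C_k^D)\le C\,\mathsf{IC}(\mathcal C_k)$ for all $D\le\sqrt k$. Choose $r$ with $(1+\varepsilon)^r\ge C$. Then choose $k$ with $\sqrt k\ge d^r$ and $\mathsf{IC}(\mathcal C_k)\ge1/\varepsilon$. The $r$ ratios

$$\mathsf{IC}\big(\mathcal C_k^{d^{j+1}}\big)\big/\mathsf{IC}\big(\mathcal C_k^{d^j}\big),\qquad0\le j<r,$$

have product at most $C$, so one of them is at most $1+\varepsilon$. Take $\mathcal G=\mathcal C_k^{d^j}$ for that $j$. ∎

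## 5 The Cube-Root Bound

Inequality (7) deteriorates as $m$ grows. For large $m$, however, a learner can withhold a few examples and still classify them correctly with high probability. This gives a bound that is independent of $m$.

**Lemma 12.** *If $\mathcal H$ is nontrivial and $\Lambda=\log|\mathcal H|$, then $\mathsf{IC}(\mathcal H)=O\big((\Lambda\log(2\Lambda))^{1/3}\big)\cdot\mathsf{PIC}(\mathcal H)$.*

If majority votes are allowed, mistakes on withheld examples can be outvoted.

**Lemma 13.** *If $\mathcal H$ is closed under the majority of three hypotheses, then $\mathsf{IC}(\mathcal H)=O(\mathsf{PIC}(\mathcal H))$. The same holds for every class if properness is dropped from both definitions.*

*Proof of Theorem 3.* Lemma 11 with $\theta=0$, and one more bit for whether the sample is empty, gives $\mathsf{PIC}(\mathcal H)\le5\,\mathsf{IC}(\mathcal H)+O(1)$. Substituting this and Lemma 12 into (2) proves the general bounds. For majority-closed classes, Lemmas 10 and 13 give $\mathsf{PIC}(\mathcal H)=\Omega(\mathsf{IC}(\mathcal H)+1)$, and (2) applies again.

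The proofs of Lemmas 8–11 and of (2) are unchanged if learners may output any consistent function on the domain. The assertion about improper learners therefore follows from the second part of Lemma 13. ∎

The majority of three thresholds is their median. So Theorem 3 also gives a structural reason why the class studied by NSY satisfies a direct sum.

## 6 Discussion and Directions for Further Work

Our bounds on the largest saving differ by a factor of $O(\log^{2/3}\Lambda)$. A more substantial question is whether the size of the class can be removed from Lemma 12. The classes $\mathcal C_k$ have $\mathsf{IC}=\widetilde\Theta(\mathsf{PIC}^{3/2})$. We do not know whether this is the largest possible gap, or whether $\mathsf{IC}$ is always polynomial in $\mathsf{PIC}$.

The counterexample needs properness, by Theorem 3, and its proof uses exact consistency. It would be interesting to know how information behaves under products when proper learners are allowed a small empirical error.

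## Appendix A. Proofs

### A.1 The Class $\mathcal C_k$

*Proof of Lemma 6.* Choose the polynomials $f$ and $\varphi$ independently and uniformly. Define $p_{f,\varphi}$ as follows. Draw $x\in\mathbb F_q$ uniformly. If the block $(x,f(x))$ is open, draw $u\in\mathbb F_N$ uniformly, and otherwise set $u=\varphi(\iota(x))$. Output the point $u$ of this block with label $1$. This distribution is realized by the complete hypothesis of $f$ and $\varphi$.

Fix a learner, and let $h$ be its output on $S\sim p_{f,\varphi}^k$. Write $x_j,u_j$ for the values in example $j$, and $\mathbf x=(x_1,\dots,x_k)$. Call $j$ *exposed* if its block is open for $f$ and pinned by $h$. Let $B$ be the number of exposed indices.

Given $(f,\varphi,\mathbf x)$, the sample is determined by the $u_j$ in open blocks, which are independent and uniform. Given $h$ as well, the exposed indices and their values $u_j$ are known, by consistency. As $\mathbf x$ is a function of $S$,

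$$\mathrm I(S;h\mid f,\varphi)\ge\mathrm H(S\mid f,\varphi,\mathbf x)-\mathrm H(S\mid f,\varphi,\mathbf x,h)\ge L\cdot\mathbb EB.\tag{9}$$

Now condition on a vector $\mathbf x$ with distinct entries. The values $f(x_1),\dots,f(x_k),a_f$ are independent and uniform. Given $f$, the values $u_1,\dots,u_k$ are also independent and uniform, because any $k$ values of $\varphi$ are. Hence $S$, and therefore $h$, is independent of $a_f$.

The hypothesis $h$ has at least $k$ nonempty blocks, so it is large. Let $f'$ be its polynomial. With probability $1/2$, independently of $h$, we have $\chi(a_{f'})\ne\chi(a_f)$. In that event, each sampled block that is closed for $f'$ is open for $f$. It is also pinned by $h$, since it contains a positive example. The number of such blocks is at least $k/2-|n_0-k/2|$, where $n_0=|\{j:\chi(x_j)=0\}|$.

The entries of $\mathbf x$ are distinct with probability at least $1-k^2/(2q)\ge1/2$. Unconditionally, $n_0\sim\mathrm{Bin}(k,1/2)$. Thus

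$$\mathbb EB\ge\frac12\Big(\frac k4-\mathbb E|n_0-k/2|\Big)\ge\frac12\Big(\frac k4-\frac{\sqrt k}2\Big)\ge\frac k{16}.$$

By (9), the learner reveals at least $kL/16$ bits on some $p_{f,\varphi}$. ∎

*Proof of Lemma 7.* The learner outputs a consistent $h$ with the fewest pinned blocks, breaking ties by a fixed order. We bound $\mathrm H(h)$. Fix a Poisson sample law realized by $h^*$. Let $Z$ be the set of blocks containing a positive example.

We first show that if $|Z|\ne k$, then every block pinned by $h$ is pinned by $h^*$ at the same point.

- Suppose $|Z|<k$. Call a block *mixed* if it contains examples of both labels. Every consistent hypothesis pins each mixed block at its positive example. There is a consistent small hypothesis that pins only these blocks: make the other blocks of $Z$ full and all remaining blocks empty. So $h$ pins exactly the mixed blocks.
- Suppose $|Z|>k$. Then $h$ and $h^*$ are large and have the same $f$, since $k+1$ values determine it. If more than $k$ blocks of $Z$ are closed, both hypotheses are complete and have the same $\varphi$, so $h=h^*$. Otherwise, emptying the closed blocks of $h^*$ outside $Z$ gives a consistent partial hypothesis. Every consistent hypothesis pins the closed blocks of $Z$ at their positive examples, so $h$ pins exactly these.

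Thus, when $|Z|\ne k$, the shape of $h$ and the fixed target $h^*$ determine $h$.

Suppose now that $|Z|=k$. Then $h$ is large, and emptying its closed blocks outside $Z$ gives a consistent partial hypothesis. By minimality, $h$ pins only blocks of $Z$. If it pins block $b$ at $u_b$, then all positive examples in $b$ equal $u_b$.

Let $\rho_b$ be the law of a positive example conditioned to lie in $b$. Given the shape and the event $|Z|=k$, the entropy of the pins is at most their cross-entropy with respect to the product of the corresponding $\rho_b$. Therefore

$$\mathrm H(h)\le1+O(k\log k)+\mathbb E\Big[\mathbf 1_{|Z|=k}\sum_{b\text{ pinned by }h}\log\frac1{\rho_b(u_b)}\Big].$$

Condition on the numbers $n_b$ of positive examples in all blocks. These determine $Z$. A block $b\in Z$ contributes to the sum, in expectation, at most

$$\sum_u\rho_b(u)^{n_b}\log\frac1{\rho_b(u)}.$$

This is at most $L$ if $n_b=1$. It is at most $1$ if $n_b\ge2$, because $y\log(1/y)\le1$ on $[0,1]$. With $T=|\{b:n_b=1\}|$, we obtain

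$$\mathrm H(h)\le O(k\log k)+L\cdot\mathbb E\big[T\,\mathbf 1_{|Z|=k}\big].$$

The $n_b$ are independent Poisson variables, so Claim 15 bounds the last expectation by $\sqrt k$. ∎

### A.2 Direct Sum

We begin with the minimax step, following NSY. Let $D$ range over finitely supported distributions on pairs $(p,t)$. The function

$$F(A,D)=\mathbb E_{(p,t)\sim D}\ \mathrm I_{p^{\mathrm{Poi}(t)}}(A)$$

is convex and continuous in $A$. It is linear in $D$, and it is continuous in the $\ell_1$ norm because the information is at most $\log|\mathcal H|$. By Theorem 16, for every $\varepsilon>0$ there is a $D$ such that

$$F(A,D)\ge\mathsf{PIC}(\mathcal H)-\varepsilon\quad\text{for every learner }A.\tag{10}$$

*Proof of Lemma 8.* For the upper bound, run an optimal Poisson learner on each factor and use (4).

For the lower bound, choose $D_i$ satisfying (10) for $\mathcal H_i$. Draw $(p_i,t_i)\sim D_i$ independently. Given these parameters, the union of independent samples $S_i\sim p_i^{\mathrm{Poi}(t_i)}$ is a realizable Poisson sample $S$ for the product. By (5) and data processing, every learner satisfies $\mathrm I(S;h)\ge\sum_i\mathrm I(S_i;h_i)$.

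Fix the parameters of all factors except $i$. The map $S_i\mapsto h_i$, with the other samples generated internally, is a learner for $\mathcal H_i$ that does not depend on $(p_i,t_i)$. So the expectation of the $i$-th term is at least $\mathsf{PIC}(\mathcal H_i)-\varepsilon$. Sum over $i$ and let $\varepsilon\to0$. ∎

*Proof of Lemma 9.* Choose $D$ satisfying (10) for $\mathcal H_1$, and fix an example $z$ realizable by $\mathcal H_0$. Let $m$ exceed every $t$ in the support of $D$. To each pair $(p,t)$ associate the distribution

$$\tilde p=\frac tm\,p+\Big(1-\frac tm\Big)\delta_z,$$

which is realizable by the product.

Given a learner $A$ for the product, define a learner $A'$ for $\mathcal H_1$. It pads its sample to size $m$ with copies of $z$, runs $A$, and returns the component in $\mathcal H_1$. On samples larger than $m$ it uses any consistent rule. Data processing gives

$$\mathrm I_{\tilde p^m}(A)\ge\mathrm I_{p^{\mathrm{Bin}(m,t/m)}}(A').$$

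As $m\to\infty$, $\mathrm{Bin}(m,t/m)$ tends to $\mathrm{Poi}(t)$ in total variation. By (6) and the finiteness of $\mathcal H_1$, the quantity $\mathrm I_\nu(A')$ is continuous in $\nu$ in total variation, uniformly over all $A'$. Since $D$ has finite support, for large $m$ the average of the right side over $D$ is at least $\mathsf{PIC}(\mathcal H_1)-2\varepsilon$ for every $A$. Let $\varepsilon\to0$. ∎

*Proof of Lemma 10.* Consider first the class of both labelings of one point. A learner has a choice only on the empty sample, which has probability $s=e^{-t}$. If it flips a fair coin there, its information is $\mathrm H_2(s/2)-s$, where $\mathrm H_2$ is the binary entropy. The maximum is $\log(5/4)$, attained at $s=2/5$.

For any other learner, choose as target a label that it outputs with probability at most $1/2$ on the empty sample. Randomly correcting some of its wrong outputs produces the behavior of the fair-coin learner. By data processing, its cost is also at least $\log(5/4)$.

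Lemma 8 now gives the equality for $\{0,1\}^{\mathcal X}$. For a general class, restrict the samples and the outputs to a largest shattered set. ∎

*Proof of Lemma 11.* Put $c=\mathsf{IC}(\mathcal H)$, and let $A_j$ be an optimal learner for size $j$. On a sample of size $M\ge1$, the learner $R$ sets $n=\lfloor\sqrt M\rfloor^2$. It runs $A_n$ on the first $n$ examples to obtain $g$.

- If $g$ is consistent with the whole sample, it sets $K=0$ and outputs $h=g$.
- Otherwise it sets $K=M-n$ and outputs $h=A_M(S)$, using fresh coins.

Note that $M-n\le2\sqrt n$. Conditioned on $E$, the chain rule gives

$$\mathrm I(S;h)\le\mathrm H(n)+\mathrm I(S;g\mid n)+\mathrm H(K\mid n)+\mathrm I(S;h\mid n,g,K).$$

We bound the four terms in order.

(a) Let $t>0$ be the mean of $\mu$. Without conditioning on $E$,

$$\mathbb E(\sqrt M-\sqrt t)^2\le\mathbb E(M-t)^2/t\le1.$$

So $\lfloor\sqrt M\rfloor$ is an integer variable of variance at most $4$, and has entropy $O(1)$. It follows that $\Pr(E)\,\mathrm H(n\mid E)=O(1)$.

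(b) Given $n$ and $E$, the first $n$ examples have law $p^n$. Hence the second term is at most $c$.

(c) Fix $n$. Given $g$, the first $n$ examples lie in a set of $p^n$-measure $(1-\mathrm{err}(g))^n$. The divergence of their conditional law from $p^n$ is thus at least $-n\log(1-\mathrm{err}(g))\ge n\,\mathrm{err}(g)$. Averaging over $g$ gives $\mathbb E\,\mathrm{err}(g)\le c/n$.

A union bound over the remaining examples gives $\Pr(K>0\mid n)\le2c/\sqrt n$. The entropy of $K$ for this $n$ is therefore at most

$$1+\frac{2c}{\sqrt n}\log(2\sqrt n)\le1+3c.$$

(d) If $K=0$, then $g$ determines $h$. If $K>0$, then $(n,K)$ determines $M$. Let $Q_M$ be the output law of $A_M$ on $p^M$. By (3), the fourth term is at most

$$\mathbb E\big[\mathbf 1_{K>0}\,\mathrm{KL}(A_M(S)\|Q_M)\big]\le\mathbb E\,\mathrm{KL}(A_M(S)\|Q_M)\le c.$$

Multiplying by $\Pr(E)$ and adding completes the proof. ∎

### A.3 Proofs for Section 5

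*Proof of Lemma 12.* Put $c=\mathsf{PIC}(\mathcal H)$, $v=\mathsf{VC}(\mathcal H)$ and $\Gamma=3(\Lambda\log(2\Lambda))^{1/3}\ge3$. By Lemma 10, $1\le v\le4c$.

Fix $m$ and let $r=\lfloor\sqrt m/\Gamma\rfloor$. For integers $0\le i\le r$,

$$\frac{\pi_m(m-i)}{\pi_m(m)}=\prod_{\ell=0}^{i-1}\Big(1-\frac\ell m\Big)\ge1-\frac{i^2}{2m}\ge\frac12.$$

So $\mathrm{Poi}(m)$ gives the interval $[m-r,m]$ mass at least $(r+1)/(2e\sqrt m)\ge1/(2e\Gamma)$.

Given $m$ examples, draw $M$ from $\mathrm{Poi}(m)$ conditioned on this interval. Run an optimal Poisson learner on the first $M$ examples to obtain $g$. Output $h=g$ if it is consistent with all $m$ examples. Otherwise output the first consistent member of $\mathcal H$ in a fixed order. Let $\delta$ be the probability of the second case.

Lemma 4 and data processing give $\mathrm I(S;g)\le2e\Gamma c$. Hence

$$\mathrm I(S;h)\le\mathrm I(S;g)+\mathrm H(h\mid g)\le2e\Gamma c+1+\delta\Lambda.$$

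If $r=0$, then $\delta=0$. Otherwise $m\ge\Gamma^2\ge9$ and $M\ge2m/3$. Theorem 17 and a union bound over the withheld examples give

$$\delta=O\Big(\frac{rv\log m}m\Big)=O\Big(\frac{v\log m}{\Gamma\sqrt m}\Big)=O\Big(\frac{v\log\Gamma}{\Gamma^2}\Big),$$

since $(\log m)/\sqrt m$ decreases for $m\ge9$. Finally, $\Lambda\log\Gamma=O(\Gamma^3)$, so $\delta\Lambda=O(\Gamma c)$. Thus $\mathsf{IC}_m(\mathcal H)=O(\Gamma c)$ for every $m$. ∎

*Proof of Lemma 13.* The mass that $\mathrm{Poi}(m)$ gives to $[m-\lfloor m/3\rfloor,m]$ is positive for each $m\ge1$. It tends to $1/2$ by the central limit theorem, so it is at least an absolute constant $\gamma>0$.

Given $m$ examples, fix three disjoint groups of $\lfloor m/3\rfloor$ positions. Draw $M_1,M_2,M_3$ independently from $\mathrm{Poi}(m)$ conditioned on the interval above. Obtain $g_i$ by running an optimal Poisson learner on the sample without the first $m-M_i$ examples of group $i$. Output the majority of $g_1,g_2,g_3$.

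Each example is withheld from at most one run, so the majority is consistent. It is an allowed output under either hypothesis of the lemma. Lemma 4 and data processing give $\mathrm I(S;g_i)\le\mathsf{PIC}(\mathcal H)/\gamma$. The $g_i$ are independent given the ordered sample, so (4) bounds the total information by $3\,\mathsf{PIC}(\mathcal H)/\gamma$. ∎

## Appendix B. Miscellaneous

**Claim 14.** *Let $m\ge1$, $w\in[0,1]$, and let $\beta$ be the mass function of $\mathrm{Bin}(m,w)$. Then $(1-w)\beta(j)\le\pi_{mw}(j)$ for all $j$, and $\beta(j)\le2\pi_{mw}(j)$ for $j\le m/2$.*

*Proof.* Put $s=m(1-w)$ and $a_n=\pi_n(n)=\max_t\pi_t(n)$. For $0\le j\le m$,

$$\beta(j)=\pi_{mw}(j)\cdot\frac{\pi_s(m-j)}{a_m}.$$

The sequence $na_n$ increases, since its consecutive ratios are $(1+1/n)^{n+1}/e>1$. If $j\le m/2$, then $\pi_s(m-j)\le a_{m-j}\le2a_m$. This proves the second inequality.

The first is trivial if $s=0$. Otherwise let $n=\lceil s\rceil\le m$. The function $\pi_s$ is maximized at $n-1$, so

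$$s\,\pi_s(m-j)\le s\,\pi_s(n-1)=n\,\pi_s(n)\le na_n\le ma_m.$$

Thus $(1-w)\pi_s(m-j)\le a_m$, as required. ∎

**Claim 15.** *Let $(n_b)$ be finitely many independent Poisson variables. Let $Y$ count those that are positive, and let $T$ count those that equal $1$. For every integer $k\ge2$, $\mathbb E[T\,\mathbf 1_{Y=k}]\le\sqrt k$.*

*Proof.* We may assume that all means $\lambda_b$ are positive. Put $\xi_b=\mathbf 1_{n_b>0}$ and $\mu_b=1-e^{-\lambda_b}$. By independence,

$$\mathrm{Cov}(\xi_b,\mathbf 1_{Y\ge k})=\mu_be^{-\lambda_b}\Pr(Y-\xi_b=k-1).$$

With $W=\sum_b(\lambda_b/\mu_b)\xi_b$, it follows that

$$\mathbb E[T\,\mathbf 1_{Y=k}]=\sum_b\lambda_be^{-\lambda_b}\Pr(Y-\xi_b=k-1)=\mathrm{Cov}(W,\mathbf 1_{Y\ge k}).$$

The inequality $\lambda\le e^{\lambda/2}-e^{-\lambda/2}$ gives

$$\mathrm{Var}\,W=\sum_b\lambda_b^2e^{-\lambda_b}/\mu_b\le\sum_b\mu_b=\mathbb EY.$$

By Cauchy–Schwarz, the square of the covariance is at most $\mathbb EY\cdot\mathrm{Var}(\mathbf 1_{Y\ge k})$. If $\mathbb EY\le4k$, this is at most $k$. Otherwise, Chebyshev's inequality and $\mathrm{Var}\,Y\le\mathbb EY$ give $\Pr(Y<k)\le16/(9\,\mathbb EY)$, and the product is at most $16/9\le k$. ∎

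**Theorem 16 (Sion, 1958).** *Let $U$ and $V$ be convex subsets of topological vector spaces, with $U$ compact. Suppose $F:U\times V\to\mathbb R$ is convex and continuous in its first argument, and concave and continuous in its second. Then $\min_u\sup_vF(u,v)=\sup_v\min_uF(u,v)$.*

**Theorem 17 (Blumer et al., 1989).** *Let $\mathcal H$ have VC dimension $v\ge1$. Given $n\ge1$ independent examples from a realizable distribution, every proper and consistent learner for $\mathcal H$ has expected error $O(v\log(2n)/n)$.*
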